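\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Eb}{\overline{E}}

\begin{document}

\title{A Simpler Proof of the Risk Bounds for\\ Forecast Combination Under Heavy-Tailed Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $g$-AFTER method of Cheng, Wang and Yang combines forecasts without knowing whether the random errors are normal, double-exponential or Student's $t$. Their main theorem bounds its Kullback--Leibler risk and its squared-error risk by the error of the best candidate plus a penalty. The existing proof uses a different estimate for each error family, including a long calculation for the $t$ family, and quotes the passage to squared error from earlier work. In this paper, we give a short, self-contained proof from two inequalities. The first says that the divergence formula for normal densities is an upper bound in all three families, with one extra term if the degrees of freedom are wrong. The second bounds the squared error by the divergence, using only the symmetry of the candidate densities. The constants are explicit, and some of the original assumptions are not needed. The companion theorem on the $t$-AFTER follows as well.
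\end{abstract}

\noindent{\bf Keywords:} AFTER, Heavy Tails, Kullback--Leibler Divergence, Risk Bounds

\section{Introduction}

A user who holds several forecasts of one variable seldom knows in advance which will be the most accurate. Combining them has been a standard response since \citet{BG1969}; see \citet{T2006} for a survey. The AFTER scheme of \citet{Y2004} weights each forecaster by the likelihood of its past errors. \citet{ZY2004} studied it with a normal likelihood, and \citet{WY2012} with a double-exponential one. For heavier tails, \citet{CWY2015} proposed the $t$-AFTER, based on Student's $t$ likelihoods, and the $g$-AFTER, which uses the three families together. Their main result, Theorem 2, gives two risk bounds for the $g$-AFTER.

In this paper, we give a simpler proof of both bounds. We also prove their Theorem 1, on the $t$-AFTER with known degrees of freedom.

Technically, such bounds start from the telescoping identity for mixtures \citep{B1987}, which we keep. Two tasks then remain. The first is to bound the divergence from the true density to a candidate density. In \citet{CWY2015}, the only earlier proof known to us, this takes five preliminary facts and three lemmas. Most of the work goes into the $t$ density, through ratios of beta functions and expectations of logarithms. Here the $t$ density is never written down. Given a gamma-distributed precision, a $t$ variable is normal. The normal divergence is affine in that precision, and the precision has mean one, so the normal formula carries over as an upper bound. The same formula bounds the double-exponential divergence, and the main theorem then follows by one substitution for all three families.

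The second task is to pass from the divergence to the squared error, for which \citet{CWY2015} refer to \citet{Y2004}. The usual tool bounds the difference of two means by the Hellinger distance and the two variances \citep[see][]{Y2001,Y2004}. Sharp bounds in terms of means and variances are in \citet{N2020} and \citet{NS2020}. However, the $g$-AFTER mixture need not have a variance. Under normal or double-exponential errors the theorem allows a Cauchy component, and the numerical work of \citet{CWY2015} includes one. We use a bounded test function instead, so the mixture needs no moments.

Several of the ingredients are borrowed. The scale-mixture representation is classical \citep[see, e.g.,][]{AM1974}, and the divergence between two normal-gamma distributions is computed in \citet{SA2016}. Bounding a divergence from below by a test function is the variational method of \citet{DV1975}, and our test function is in the spirit of the influence functions of \citet{C2012}. The contribution here is the two resulting lemmas and their use for the AFTER methods. No result from the AFTER literature is assumed.

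Section 2 sets up the notation and treats the $t$-AFTER. Section 3 states the main theorem, and section 4 concludes. The appendix contains all the proofs; that of the main theorem consists of A.1, A.2 and A.4.

\section{$t$-AFTER}

This section describes the AFTER methods in a common notation and states the bounds for known degrees of freedom.

\subsection{Problem Setting}

At time $i$, forecasts $\hat y_{i,1},\dots,\hat y_{i,J}$ of $y_i$ are available. Given the past, meaning all information before $y_i$ is observed, $y_i$ has density
$$
q_i(y)=\frac1{s_i}h\Bigl(\frac{y-m_i}{s_i}\Bigr).
$$
Here $h$ is the standard normal density $f_N$, the double-exponential density $f_{DE}(x)=e^{-|x|}/2$, or the Student's $t$ density $f_t(\cdot|\nu)$ with $\nu>0$ degrees of freedom. The center $m_i$, the scale $s_i>0$, the forecasts and all scale estimates are determined by the past and are otherwise arbitrary. The conditional variance $\sigma_i^2$ equals $s_i^2$, $2s_i^2$ and, for $\nu>2$, $s_i^2\nu/(\nu-2)$ in the three cases. In particular, $s_i\le\sigma_i$.

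Let $D(f\|g)=\int f\log(f/g)$. Performance is evaluated over $n\ge1$ periods, and we abbreviate
$$
\Eb Z_i:=\frac1n\sum_{i=i_0+1}^{i_0+n}EZ_i .
$$

\subsection{The Existing AFTER Methods}

An AFTER method has finitely many \emph{components}. A component $a$ consists of a forecaster $j(a)$, a positive even density $h_a$, scale estimates $\hat s_{i,a}>0$ and an initial weight $\pi_a\ge0$, where $\sum_a\pi_a=1$. Put
\begin{equation}\label{eq:weights}
p_{i,a}(y)=\frac1{\hat s_{i,a}}h_a\Bigl(\frac{y-\hat y_{i,j(a)}}{\hat s_{i,a}}\Bigr),\qquad
l_{i,a}=\pi_a\prod_{i'=i_0+1}^{i}p_{i',a}(y_{i'}),\qquad
W_{i,a}=\frac{l_{i-1,a}}{\sum_b l_{i-1,b}} .
\end{equation}
The density estimate and the combined forecast are
\begin{equation}\label{eq:combined}
\hat q_i=\sum_aW_{i,a}\,p_{i,a},\qquad \hat y_i=\sum_aW_{i,a}\,\hat y_{i,j(a)} .
\end{equation}
The $L_2$-AFTER has one component per forecaster, with density $f_N$ and scale estimate $\hat\sigma_{i,j}$. The $L_1$-AFTER uses $f_{DE}$ and $\hat d_{i,j}$ in their place.

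\subsection{The $t$-AFTER Methods}

Fix a pool $\Omega=\{\nu_1,\dots,\nu_K\}$ of degrees of freedom. The $t$-AFTER has one component for each pair $(j,k)$, with density $f_t(\cdot|\nu_k)$, scale estimate $\hat s_{i,j,k}$ and initial weight $w_{j,k}$. Its outputs \eqref{eq:combined} are written $\hat q_i^{A_t}$ and $\hat y_i^{A_t}$. If $\nu$ is known, we take $\Omega=\{\nu\}$ and drop the index $k$.

\subsection{Risk Bounds of the $t$-AFTER}

\subsubsection{Conditions}

\noindent{\bf Condition 1.} For some $\tau>0$, almost surely $|\hat y_{i,j}-m_i|\le\sqrt\tau\,s_i$ for all $i$ and $j$.

\medskip
\noindent{\bf Condition 2.} For some $0<\xi_1\le1$, almost surely $\hat s_{i,j}\ge\xi_1s_i$ for all $i$ and $j$.

\subsubsection{Risk Bounds with a Known $\nu$}

\begin{theorem}
Let $h=f_t(\cdot|\nu)$ and $\Omega=\{\nu\}$. Under Condition 2, with $B_1=\nu(1/2+1/\xi_1)$,
$$
\Eb D(q_i\|\hat q_i^{A_t})\le\inf_{1\le j\le J}\left(\frac{\log(1/w_j)}n+\Eb\frac{(m_i-\hat y_{i,j})^2}{2s_i^2}+B_1\Eb\frac{(\hat s_{i,j}-s_i)^2}{s_i^2}\right).
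$$
If in addition $\nu>2$ and Condition 1 holds, then
$$
\Eb\frac{(m_i-\hat y_i^{A_t})^2}{\sigma_i^2}\le C\inf_{1\le j\le J}\left(\frac{\log(1/w_j)}n+B_2\Eb\frac{(m_i-\hat y_{i,j})^2}{\sigma_i^2}+B_3\Eb\frac{(\hat s_{i,j}-s_i)^2}{s_i^2}\right),
$$
with $C=32\max(1,\tau)/\xi_1^2$, $B_2=\nu/(2\nu-4)$ and $B_3=2$.
\end{theorem}

\noindent{\bf Remarks.}
\begin{enumerate}
\item This is Theorem 1 of \citet{CWY2015}, with the same $B_1$ as in their proof. For the second bound they also assume that $\hat s_{i,j}/s_i$ is bounded above (their Condition 2$'$), which is not needed.
\item \citet{CWY2015} start the likelihood products at $i_0$ in their definitions and at $i_0+1$ in their proofs. We follow the proofs. Starting at $i_0$ gives the same bounds over the periods $i_0,\dots,i_0+n-1$.

The products and the risk sums must start together. To see this, start the products at $i_0$ and take $n=1$, $J=2$, equal initial weights, $m_i=0$ and $\hat s_{i,j}=s_i=1$. Let the forecasts be $(M,0)$ at time $i_0$ and $(0,M)$ at time $i_0+1$. As $M\to\infty$, the uniformly bounded densities $\hat q_{i_0+1}$ tend to zero pointwise. By Fatou's lemma the left side of the first bound tends to infinity, while its right side is $\log2$.
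\end{enumerate}

\section{$g$-AFTER}

We now turn to the main theorem, in which the family of $h$ is unknown to the method.

\subsection{The $g$-AFTER Method}

The $g$-AFTER pools the components of the $L_2$-, $L_1$- and $t$-AFTERs. Let $w_j^{A_2}$, $w_j^{A_1}$ and $w_{j,k}^{A_t}$ be their initial weights within those methods, and let $c_1,c_2\ge0$. In the pool, the initial weights $\pi_a$ are
\begin{equation}\label{eq:prior}
\frac{w_j^{A_2}}G,\quad\frac{c_1w_j^{A_1}}G,\quad\frac{c_2w_{j,k}^{A_t}}G,
\qquad\text{where }G=\sum_{j=1}^J\Bigl(w_j^{A_2}+c_1w_j^{A_1}+c_2\sum_{k=1}^Kw_{j,k}^{A_t}\Bigr).
\end{equation}
The outputs \eqref{eq:combined} are written $\hat q_i^{A_g}$ and $\hat y_i^{A_g}$. Summing $W_{i,a}$ over the components of forecaster $j$ gives the combining weight in equations (7) and (8) of \citet{CWY2015}.

\subsection{Conditions}

\noindent{\bf Condition 3.} The density $h$ is $f_N$, $f_{DE}$ or $f_t(\cdot|\nu)$, and for some $0<\xi_2\le1$, almost surely $\hat s_{i,a}\ge\xi_2s_i$ for all $i$ and $a$.

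\medskip
\noindent{\bf Condition 4.} If $h=f_t(\cdot|\nu)$, then for some $\underline\nu>0$ and $\lambda>0$,
$$
\min(\nu,\nu_1,\dots,\nu_K)\ge2+\underline\nu,\qquad\max_k|\nu_k-\nu|\le\lambda .
$$

These are the conditions of \citet{CWY2015} without their upper bounds on $\hat s_{i,a}/s_i$ and on $\min(\nu,\nu_1,\dots,\nu_K)$. Put $\kappa=1+2/\underline\nu$ under $t$ errors and $\kappa=2$ otherwise, so that $\sigma_i^2\le\kappa s_i^2$.

\subsection{Risk Bounds for the $g$-AFTER}

\begin{theorem}
Let $B_1=\kappa/(2\xi_2^2)$, $B_2=2/\xi_2^2$ and $B_3=\lambda/2$. Under Conditions 3 and 4,
$$
\Eb D(q_i\|\hat q_i^{A_g})\le\inf_{1\le j\le J}\left(B_1\Eb\frac{(m_i-\hat y_{i,j})^2}{\sigma_i^2}+R_j\right),
$$
where
$$
R_j=\begin{cases}
\dfrac1n\log\dfrac G{w_j^{A_2}}+B_2\Eb\dfrac{(\hat\sigma_{i,j}-s_i)^2}{s_i^2},&h=f_N,\\[3ex]
\dfrac1n\log\dfrac G{c_1w_j^{A_1}}+B_2\Eb\dfrac{(\hat d_{i,j}-s_i)^2}{s_i^2},&h=f_{DE},\\[3ex]
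\displaystyle\inf_{1\le k\le K}\left(\frac1n\log\frac G{c_2w_{j,k}^{A_t}}+B_2\Eb\frac{(\hat s_{i,j,k}-s_i)^2}{s_i^2}+B_3\frac{|\nu-\nu_k|}\nu\right),&h=f_t(\cdot|\nu).
\end{cases}
$$
Under Condition 1 as well, with $C=32\max(1,\tau)$,
$$
\Eb\frac{(m_i-\hat y_i^{A_g})^2}{\sigma_i^2}\le C\inf_{1\le j\le J}\left(B_1\Eb\frac{(m_i-\hat y_{i,j})^2}{\sigma_i^2}+R_j\right).
$$
\end{theorem}

\noindent{\bf Remarks.}
\begin{enumerate}
\item The constants depend only on $\tau$, $\xi_2$, $\underline\nu$ and $\lambda$, so this contains Theorem 2 of \citet{CWY2015}. A term with zero initial weight is read as $+\infty$.
\item Under $t$ errors, the proof gives the smaller penalty $(\nu-\nu_k)^2/(\nu\nu_k)$ in place of $B_3|\nu-\nu_k|/\nu$. In that form, with $\kappa=\nu/(\nu-2)$, both bounds hold for every $\nu>2$ and every pool. This covers $t_3$ errors with the pool $\Omega=\{1,3\}$, a case that \citet{CWY2015} simulate but Condition 4 excludes.
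\item Giving zero weight to the normal and double-exponential components yields the bounds for the $t$-AFTER with unknown $\nu$.
\end{enumerate}

\section{Conclusions}

The risk bounds of the $g$-AFTER rest on two properties of its components. Within each error family, a wrong location and scale cost no more than they do for normal errors, and this gives the divergence bound. Each component is symmetric about its forecast, and this gives the squared-error bound. The first property is used for only one component. Hence any further positive symmetric densities, however heavy their tails, can be added to the pool at no cost in the bounds other than a larger $G$.

\section*{Appendix}

\subsection*{A.1}

We recall three standard facts, with their proofs. All densities are positive on their domains.

\begin{itemize}
\item Fact 1: The function $\phi(u)=u-1-\log u$ is nonnegative for $u>0$. Hence
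$$\phi(u)\le\phi(u)+\phi(1/u)=(u-1)^2/u .$$

\item Fact 2 (data processing): If $f=\int f_v\,\gamma(v)\,dv$ and $\tilde f=\int\tilde f_v\,\tilde\gamma(v)\,dv$ are mixtures of densities, then
$$D(f\|\tilde f)\le\int D(f_v\|\tilde f_v)\,\gamma(v)\,dv+D(\gamma\|\tilde\gamma).$$
Indeed, Jensen's inequality for the density $v\mapsto f_v(x)\gamma(v)/f(x)$ gives
$f\log\frac f{\tilde f}\le\int f_v\gamma\log\frac{f_v\gamma}{\tilde f_v\tilde\gamma}\,dv$ at each $x$. Now integrate over $x$.

\item Fact 3 \citep{B1987}: For every component $a$ of an AFTER method,
$$\Eb D(q_i\|\hat q_i)\le\frac{\log(1/\pi_a)}n+\Eb D(q_i\|p_{i,a}).$$
By \eqref{eq:weights}, $\hat q_i(y_i)=\sum_bl_{i,b}/\sum_bl_{i-1,b}$. The product over the $n$ periods telescopes to $\sum_bl_{i_0+n,b}\ge\pi_a\prod_ip_{i,a}(y_i)$, so
$$\sum_i\log\frac{q_i(y_i)}{\hat q_i(y_i)}\le\log\frac1{\pi_a}+\sum_i\log\frac{q_i(y_i)}{p_{i,a}(y_i)} .$$
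Take expectations, conditioning each term on its past. This is legitimate because the negative part of $\log(q/p)$ is at most $p/q$, whose mean under $q$ is one.
\end{itemize}

\subsection*{A.2}

For a density $f$, write $f^{\theta,r}(x)=r^{-1}f((x-\theta)/r)$. The substitution $y=m_i+s_ix$ gives
\begin{equation}\label{eq:standard}
D(q_i\|p_{i,a})=D(h\|h_a^{\theta,r}),\qquad\theta=\frac{\hat y_{i,j(a)}-m_i}{s_i},\quad r=\frac{\hat s_{i,a}}{s_i}.
\end{equation}
The divergence from $N(0,1)$ to $N(\theta,r^2)$ is
$$
D_N(\theta,r):=\log r+\frac{1+\theta^2}{2r^2}-\frac12=\frac{\theta^2}{2r^2}+\frac{\phi(r^{-2})}2 .
$$
By Fact 1, $\phi(r^{-2})\le(1+1/r)^2(r-1)^2$. Thus, for $0<\xi\le1$ and $r\ge\xi$,
\begin{equation}\label{eq:quad}
D_N(\theta,r)\le\frac{\theta^2}{2\xi^2}+\frac{2(r-1)^2}{\xi^2}.
\end{equation}

\begin{lemma}
For all real $\theta$ and all $r,\nu,\nu'>0$,
$$
D(f_{DE}\|f_{DE}^{\theta,r})\le D_N(\theta,r),\qquad
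D\bigl(f_t(\cdot|\nu)\,\|\,f_t(\cdot|\nu')^{\theta,r}\bigr)\le D_N(\theta,r)+\phi(\nu'/\nu).
$$
\end{lemma}

\begin{proof}
The first divergence equals $\log r+z/r-1$, where $z=\int|x-\theta|f_{DE}(x)\,dx=|\theta|+e^{-|\theta|}$. Since $2|\theta|\le e^{|\theta|}-e^{-|\theta|}$, we have $z^2\le1+\theta^2$. Now use $z/r\le(1+z^2/r^2)/2$.

For the second, let $\gamma_\beta(v)=\beta^\beta v^{\beta-1}e^{-\beta v}/\Gamma(\beta)$ for $v>0$, a gamma density with mean one. Put $\alpha=\nu/2$ and $\beta=\nu'/2$. By the definition of the $t$-distribution, the two densities are the mixtures of $N(0,1/v)$ over $\gamma_\alpha$ and of $N(\theta,r^2/v)$ over $\gamma_\beta$. The divergence between these normal distributions is $D_N(\theta\sqrt v,r)$. It is affine in $v$, so its mean under $\gamma_\alpha$ is $D_N(\theta,r)$. By Fact 2, it remains to show that
$$F(\beta):=\phi(\beta/\alpha)-D(\gamma_\alpha\|\gamma_\beta)\ge0 .$$
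As a function of $\beta$, $D(\gamma_\alpha\|\gamma_\beta)$ is $\log\Gamma(\beta)-\beta\log\beta$ plus an affine function. The series $(\log\Gamma)''(\beta)=\sum_{k\ge0}(\beta+k)^{-2}$ \citep[6.4.10]{AS1964} gives
$$F''(\beta)=\frac1\beta-\sum_{k\ge1}\frac1{(\beta+k)^2}\ge\frac1\beta-\int_0^\infty\frac{dx}{(\beta+x)^2}=0 .$$
Both $\phi(\beta/\alpha)$ and $D(\gamma_\alpha\|\gamma_\beta)$ attain their minimum, zero, at $\beta=\alpha$. Hence $F(\alpha)=F'(\alpha)=0$, and $F\ge0$ by convexity.
\end{proof}

\begin{lemma}
Let $q$ be a density with mean zero and variance at most $L$. Let $p=\sum_aW_ap_a$ be a mixture in which each density $p_a$ is symmetric about a point $\theta_a$ with $\theta_a^2\le L$. Then $\mu=\sum_aW_a\theta_a$ satisfies
$$\mu^2\le32L\,D(q\|p).$$
\end{lemma}

\begin{proof}
Let $T(x)=1-x$ for $|x|\le1/2$, and $T(x)=1/4$ otherwise. For all real $x$ and $|b|\le1/8$,
\begin{equation}\label{eq:test}
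T(b+x)+T(b-x)\le2-2b,\qquad\log T(x)\ge-x-8x^2 .
\end{equation}
The first is an equality if both arguments lie in $[-1/2,1/2]$; otherwise its left side is at most $3/2+1/4\le2-2b$. The second follows from $\log(1-x)\ge-x/(1-x)\ge-x-2x^2$ when $|x|\le1/2$, and from $x+8x^2\ge3/2>\log4$ otherwise.

Put $u=\mu/(16L)$, so that $|u\theta_a|\le1/16$. By \eqref{eq:test} and symmetry, $\int T(ux)p_a(x)\,dx\le1-u\theta_a$. Apply $\log z\le z-1$ to $z=T(ux)p(x)/q(x)$ and integrate against $q$:
$$
D(q\|p)\ge1-\int T(ux)p(x)\,dx+\int q(x)\log T(ux)\,dx\ge u\mu-8u^2L=\frac{\mu^2}{32L}.
$$
This is the claim.
\end{proof}

Suppose that Condition 1 holds and $\sigma_i<\infty$. Condition on the past, move the origin to $m_i$, and apply Lemma 2 with $L=\max(1,\tau)\sigma_i^2$, which is allowed since $s_i\le\sigma_i$. For every AFTER method, this gives
\begin{equation}\label{eq:square}
\frac{(m_i-\hat y_i)^2}{\sigma_i^2}\le32\max(1,\tau)\,D(q_i\|\hat q_i).
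\end{equation}

\subsection*{A.3}

Here we prove Theorem 1. Fix $j$, let $a$ be its component, and take $\theta$ and $r$ from \eqref{eq:standard}.

To obtain the coefficient $1/2$ in the first bound, we put the scale into the mixing density. With $\alpha=\nu/2$, the density $h^{\theta,r}$ is the mixture of $N(\theta,1/v)$ over $\tilde\gamma(v)=r^2\gamma_\alpha(r^2v)$. We have $\log(\gamma_\alpha/\tilde\gamma)(v)=\alpha(r^2-1)v-\alpha\log r^2$, and the divergence from $N(0,1/v)$ to $N(\theta,1/v)$ is $v\theta^2/2$. Fact 2 gives
$$D(q_i\|p_{i,a})\le\frac{\theta^2}2+\frac\nu2\phi(r^2).$$
By Fact 1, $\phi(r^2)=(r-1)^2+2\phi(r)\le(1+2/\xi_1)(r-1)^2$. Fact 3 now yields the first bound.

For $\nu>2$, Lemma 1 with $\nu'=\nu$ and \eqref{eq:quad} give
$$D(q_i\|p_{i,a})\le\frac1{\xi_1^2}\left(\frac\nu{2\nu-4}\,\frac{(m_i-\hat y_{i,j})^2}{\sigma_i^2}+2(r-1)^2\right).$$
Since $\xi_1\le1$, Fact 3 and \eqref{eq:square} yield the second bound. \qed

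\subsection*{A.4}

Finally, we prove Theorem 2. Fix $j$ and a component $a$ of forecaster $j$ from the true error family. Put $\delta=\phi(\nu_k/\nu)$ if $h_a=f_t(\cdot|\nu_k)$, and $\delta=0$ otherwise. By \eqref{eq:standard}, Lemma 1 and \eqref{eq:quad},
$$
D(q_i\|p_{i,a})\le D_N(\theta,r)+\delta\le B_1\frac{(m_i-\hat y_{i,j})^2}{\sigma_i^2}+B_2\frac{(\hat s_{i,a}-s_i)^2}{s_i^2}+\delta .
$$
Under $t$ errors, Fact 1 and Condition 4 give $\delta\le(\nu-\nu_k)^2/(\nu\nu_k)\le B_3|\nu-\nu_k|/\nu$. Substitute into Fact 3, with $\pi_a$ from \eqref{eq:prior}, and minimize over $j$ and $a$. This proves the first bound, and the second follows from it by \eqref{eq:square}. \qed

\end{document}
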